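# The Exact Approximation Threshold of Bi-level Matrix Completion with Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free bi-level optimization was motivated by a matrix completion model in which the inner problem denoises the entries and the outer problem is constrained to a nuclear norm ball. The model is non-convex, and the available guarantees concern stationary points of smooth versions of it. We determine how well it can be solved globally. For every entrywise denoiser, and more generally every continuous entrywise loss satisfying a mild non-degeneracy condition, the approximation threshold is the largest ratio $\Gamma$ between the scalar loss and its convex envelope. A Frank-Wolfe method attains $\Gamma$ without differentiating through the inner problem. Every smaller factor is NP-hard, even with a fixed finite set of data values, a constant additive error and a slightly enlarged ball. For the $\ell_1$ denoiser we compute $\Gamma$ in closed form, and show that local minimizers can be arbitrarily many times worse than optimal while $\Gamma$ stays near one. When the observed entries are random and the radius is linear in the dimension, we obtain an additive approximation scheme.

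## I. Introduction

We consider the problem

$$
(\mathcal P)\qquad Q^\star:=\min_{\|X\|_*\le\alpha}Q(X),\qquad Q(X):=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}\ell_{M_{ij}}(X_{ij}).
$$

Here $X\in\mathbb R^{n\times n}$, the set $\Omega$ contains the observed positions, and the data $M_{ij}$ lie in a fixed finite set $\mathcal M$, such as a rating scale. Each datum $m$ has a fixed loss $\ell_m:\mathbb R\to[0,\infty)$. The input is $(M,\Omega,\alpha)$.

A bi-level problem over the nuclear norm ball has this form whenever both levels separate over the entries. Eliminating the inner variable usually makes $\ell_m$ non-convex, even when both levels are convex. The stochastic bi-level Frank-Wolfe (SBFW) algorithm of Akhtar, Bedi, Thomdapu and Rajawat [1] and its successors then aim for a small Frank-Wolfe gap, which leaves $Q(X)-Q^\star$ uncontrolled. This suggests a question:

*"For a given denoiser, how close to the global optimum can an efficient algorithm get?"*

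The answer can be read from the graphs of the scalar losses. Let $\breve\ell_m$ be the largest convex function below $\ell_m$ on $\mathbb R$, and define

$$
\Gamma:=\inf\{\rho\ge1:\ \ell_m\le\rho\,\breve\ell_m\ \text{ for all } m\in\mathcal M\}\in[1,\infty].\tag{1}
$$

Replacing each loss by its envelope clearly loses at most a factor $\Gamma$. Our main result is that no polynomial-time method does better unless P = NP.

| Reference | Setting | Result |
|---|---|---|
| SBFW [1] | Smooth, stochastic | Frank-Wolfe gap $\epsilon$, $\tilde O(\epsilon^{-4})$ samples |
| [2], [3] | Smooth, deterministic | Frank-Wolfe gap $\epsilon$, $\tilde O(\epsilon^{-2})$ iterations |
| **This work** | Arbitrary $\Omega$ | $Q\le\Gamma Q^\star+\epsilon$; smaller factors are NP-hard |
| **This work** | Random $\Omega$, $\alpha=O(n)$ | $Q\le Q^\star+\epsilon$ for each fixed $\epsilon$ |

*Table I. Guarantees for a non-convex outer objective.*

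### A. Motivating Example

**Matrix completion with denoising.** With the same observed set at both levels, the model proposed in [1] is

$$
\begin{aligned}
\min_{\|X\|_*\le\alpha}\ &\frac1{|\Omega|}\sum_{\Omega}(X_{ij}-Y_{ij})^2\\
\text{s.t. }\ &Y=\arg\min_V\Big\{\frac1{|\Omega|}\sum_\Omega(V_{ij}-M_{ij})^2+\lambda_1\|V\|_1+\lambda_2\|X-V\|_F^2\Big\}.
\end{aligned}\tag{2}
$$

We fix the per-entry parameters $\tau:=\lambda_1|\Omega|/2>0$ and $\kappa:=1+\lambda_2|\Omega|>1$. The inner problem is solved by soft thresholding, $S_\tau(z):=\operatorname{sign}(z)(|z|-\tau)_+$. Thus (2) is $(\mathcal P)$ with

$$
\ell_m(x)=\Big(x-\tfrac1\kappa S_\tau\big(m+(\kappa-1)x\big)\Big)^2.\tag{3}
$$

This loss is piecewise quadratic and always has a concave kink.

### B. Related Work

**Projection-free bi-level optimization** began with [1]. Abolfazli et al. [2] gave a deterministic method and also considered (2), allowing a pseudo-Huber regularizer. Palmieri et al. [3] analyzed Frank-Wolfe variants with inexact hypergradients. The non-convex guarantees in these works concern stationarity. Bolte et al. [4] proved hardness for general polynomial bi-level programs, whose inner problems are much richer than that of (2).

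**Hardness of matrix completion** has mostly been studied under rank constraints [5]–[7]. In $(\mathcal P)$ the feasible set is convex, and the difficulty comes from a fixed scalar loss. The closest result we know is due to Hazan et al. [8, App. D]. They prove hardness of maximizing a weighted sum of squared entries over positive semidefinite matrices with bounded trace and entries. We know of no earlier result that identifies the threshold for each loss.

**Convex envelopes** are a classical relaxation for separable problems [9], and are nearly exact when few linear constraints couple the variables [10]. Our theorem resembles Raghavendra's optimality theorem for constraint satisfaction [11], but needs no Unique Games assumption. The reduction uses a linear dictatorship test of the kind found in [12], [13], together with the known fact that faces of the nuclear norm ball are sets of positive semidefinite matrices up to a change of bases [14]. The result for random $\Omega$ adapts the weak regularity method [15]–[17].

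### C. Contributions

- We prove that $\Gamma$ is the exact threshold for every admissible family of losses (Theorem 1). The main new tool is Lemma 1, which uses just two data values to make the nuclear norm ball simulate a general optimization problem over unit vectors.
- We compute the threshold of (2) for all $\kappa$, $\tau$ and admissible $\mathcal M$. Local optimality always gives a strictly worse guarantee (Theorem 2).
- We show that random observations allow global minimization to any fixed additive accuracy (Theorem 3).

**Notation.** We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for the Euclidean or operator norm. The *pinching inequality* says that submatrices of $X$ on pairwise disjoint rows and columns have nuclear norms summing to at most $\|X\|_*$.

## II. Problem Formulation

We require that at least two data values favor different entries.

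**Assumption 1.** Every $\ell_m$ is continuous and non-negative. There are data $m_-,m_+\in\mathcal M$ and numbers $t_-<t_+$ such that $\ell_{m_\pm}(t_\pm)=0$ and

$$
\chi(\theta):=\min_{\pm}\ \inf_{|x-t_\pm|\ge\theta}\ell_{m_\pm}(x)>0\qquad\text{for every }\theta>0 .
$$

The expression squared in (3) is increasing, has slope $1/\kappa$ or $1$, and vanishes at $S_\tau(m)$. Hence (2) satisfies Assumption 1 whenever $|\mathcal M|\ge2$ and some $|m|>\tau$. If all $|m|\le\tau$, then $X=0$ is optimal. The assumption also covers the usual robust losses of the residual $x-m$, including bounded ones.

Our lower bounds pass through an auxiliary **vector problem**. Fix integers $k,\Delta$ and a finite family of costs

$$
\Phi(z)=\sum_j\ell_{m_j}(\xi_j(z)),\qquad z\in[-1,1]^k,\tag{4}
$$

where the sums are finite, each $\xi_j$ is affine, and terms may repeat. An instance is a bipartite graph with sides $\mathcal R,\mathcal C$, edge set $\mathcal E$, and degrees between $1$ and $\Delta$. Each edge $e$ carries a cost $\Phi_e$ from the family.

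An assignment $w$ gives each node $p$ unit vectors $w_{p,1},\dots,w_{p,k}$ in a Euclidean space of arbitrary dimension. Its value is

$$
\operatorname{val}(w):=\frac1{|\mathcal E|}\sum_{e=(p,q)\in\mathcal E}\Phi_e(z^e),\qquad z^e_c:=\langle w_{p,c},w_{q,c}\rangle .
$$

## III. Algorithm Development

The algorithm runs Frank-Wolfe on the envelopes. These may have convex kinks, so we smooth them in the standard way [18]:

$$
\tilde\ell_m(x):=\min_y\Big\{\breve\ell_m(y)+\frac{(x-y)^2}{2\nu}\Big\}.
$$

Let $\Lambda>0$ bound the subgradients of all $\breve\ell_m$ on $[-\alpha,\alpha]$, and put $D:=2\alpha/\sqrt{|\Omega|}$.

**Algorithm 1: Envelope Frank-Wolfe**

Set $X_1=0$ and $\nu=2D/(\Lambda\sqrt{T+2})$. For $t=1,\dots,T$:

1. Form $d_t$ with entries $\tilde\ell'_{M_{ij}}((X_t)_{ij})$ on $\Omega$ and zero elsewhere.
2. Compute $s_t\in\arg\min_{\|s\|_*\le\alpha}\langle s,d_t\rangle$.
3. Set $X_{t+1}=(1-\eta_t)X_t+\eta_ts_t$, where $\eta_t=2/(t+1)$.

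Return $X_{T+1}$.

Step 2 needs one leading singular vector pair, as in SBFW. Since the surrogate is a single-level convex average, stochastic Frank-Wolfe methods also apply when entries arrive in random batches.

## IV. Approximation Analysis

**Criteria.** We seek guarantees of the form $Q(X)\le\rho Q^\star+\epsilon$. Hardness is proved with all data available, so sampling the entries cannot avoid it. Assumption 1 is in force throughout.

We begin with the two lemmas behind the lower bound.

**Lemma 1 (Transfer).** *Fix $k,\Delta$, a finite family of costs, and $\delta>0$. There are constants $N,\theta>0$ and a polynomial-time map from instances of the vector problem to instances of $(\mathcal P)$ with $n,|\Omega|,\alpha=O(|\mathcal E|)$ such that the rescaled objective $\Psi:=\frac{|\Omega|}{N|\mathcal E|}Q$ has the following properties.*

*(a) For every assignment $w$, some feasible $X$ has $\Psi(X)\le\operatorname{val}(w)+\delta$.*

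*(b) For every $X$ with $\|X\|_*\le(1+\theta)\alpha$, some assignment $w$ has $\operatorname{val}(w)\le\Psi(X)+\delta$.*

*(c) Suppose the graph is a single edge $e$. For each term $j$ of its cost there is a linear functional $\mu_j$ such that $|\mu_j(X)-\xi_j(z^e)|\le\delta$ in (a). The same holds in (b) if $\Psi(X)\le1+\max\Phi_e$.*

The proof is in Appendix B. We observe diagonal blocks whose nuclear norms use up the whole budget. This confines $X$ near a face of the ball, where the remaining entries are inner products that further observations can test.

**Lemma 2 (Hardness of the vector problem).** *For every $1\le\rho<\Gamma$ there are $k,\Delta$, a finite family of costs, and constants $c_0\ge0$ and $c_1>\rho c_0$ such that it is NP-hard to distinguish $\min\operatorname{val}\le c_0$ from $\min\operatorname{val}\ge c_1$.*

The proof is in Appendix C. We can now state the main result.

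**Theorem 1 (Exact threshold).**

*(i) (Algorithm) If $\Gamma<\infty$, the output of Algorithm 1 is feasible and satisfies*

$$
Q(X_{T+1})\le\Gamma\Big(Q^\star+\frac{2\Lambda D}{\sqrt{T+2}}\Big).
$$

*(ii) (Hardness) For every $1\le\rho<\Gamma$ there are constants $\theta,\gamma>0$ such that, given an instance with $\alpha\le n$ and a number $Q_0$, it is NP-hard to distinguish the following cases:*

- *$Q^\star\le Q_0$;*
- *$Q(X)\ge\rho Q_0+\gamma$ for every $X$ with $\|X\|_*\le(1+\theta)\alpha$.*

The proof is in Appendix A. Suppose the losses and envelopes are efficiently computable and grow polynomially, as for (3). Then part (i) gives $\Gamma Q^\star+\epsilon$ in time polynomial in $n,\alpha,1/\epsilon$, and part (ii) excludes every smaller factor unless P = NP.

**Corollary 1.** *If some $\ell_m$ is non-convex, it is NP-hard to estimate $Q^\star$ to within some fixed additive error. If $\ell_{m_+}(x)=o(|x|)$ as $|x|\to\infty$, every constant approximation factor is NP-hard.*

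Indeed, $\Gamma>1$ in the first case. In the second, $\breve\ell_{m_+}\equiv0$, so $\Gamma=\infty$. The second case includes the Cauchy, Tukey and truncated quadratic losses, and $|x-m|^p$ for $0<p<1$.

We next specialize to (2). Let $K(w):=(1+w)^2/(4w)$ be the Kantorovich constant. For each datum define

$$
u_m:=\frac{(|m|-\tau)_+}{|m|+\tau},\qquad v_m:=\max\Big\{u_m,\frac2{\kappa+1}\Big\},\qquad e_m:=1-\frac{1-v_m}\kappa,
$$

$$
g_m:=e_m+\sqrt{e_m^2-v_m^2},\qquad d_m:=u_m+\frac{1-u_m}\kappa .
$$

**Theorem 2 (The $\ell_1$ denoiser).** *Consider the losses (3).*

*(i) (Threshold) We have*

$$
\Gamma=\max_{m\in\mathcal M}\frac1{g_m(2-g_m)},\qquad 1<\Gamma\le K(\kappa).
$$

*The upper bound is attained if some $|m|\le\tau$. If all $|m|\ge m_0>\tau$, then $\Gamma\le\big(\frac{m_0+\tau}{m_0-\tau}\big)^2$ for every $\kappa$.*

*(ii) (Local minimizers) For every $m\in\mathcal M$ and $\rho<K(\kappa/d_m)$, some instance has a local minimizer $X$ with $Q(X)>\rho Q^\star$.*

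The proof is in Appendix D. Since $d_m<1$, we always have $K(\kappa/d_m)>K(\kappa)\ge\Gamma$. A guarantee of stationarity, or even of local optimality, therefore cannot match Algorithm 1 in the worst case.

*Remark.* Part (ii) persists if $|v|$ in the inner problem is replaced by $\sqrt{v^2+\varsigma^2}$ with $\varsigma$ small enough. This changes the losses little on bounded sets and preserves Assumption 1, so the same proof applies. The objective is then smooth, and these local minimizers have Frank-Wolfe gap zero.

The instances above have carefully chosen observation patterns. For uniform sampling, as in the synthetic experiments of [1], there is a positive result.

**Theorem 3 (Random observations).** *For all $R,\epsilon>0$ there are a constant $C_0$ and a randomized polynomial-time algorithm with the following property. Let $M\in\mathcal M^{n\times n}$ be arbitrary and $\alpha\le Rn$. Let $\Omega$ contain each position independently with probability $\pi\ge C_0/n$. With probability at least $0.9$, the algorithm returns a feasible $X$ with $Q(X)\le Q^\star+\epsilon$.*

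The proof is in Appendix E. The degree of the polynomial depends on $R$ and $\epsilon$, so this is a complexity statement rather than a practical method.

## V. Numerical Illustration

Table II evaluates the formulas of Theorem 2 for $\tau=0.05$. No experiments were run.

| $\kappa$ | $\Gamma$, ratings $1,\dots,5$ | Local minimizers | $\Gamma$, ratings $0,\dots,5$ | Local minimizers |
|---|---|---|---|---|
| 2 | 1.07 | 1.14 | 1.125 | 1.56 |
| 10 | 1.18 | 3.26 | 3.025 | 25.5 |
| 100 | 1.22 | 28.1 | 25.5 | 2500.5 |

*Table II. The threshold, and the lower bound $\max_mK(\kappa/d_m)$ on the worst ratio of a local minimizer.*

For ratings from 1 to 5, Algorithm 1 attains a factor below $1.23$ at every coupling strength. The ratio of a local minimizer can exceed $\kappa/4$.

## VI. Conclusion

The worst-case approximability of nuclear-norm-constrained matrix completion is determined by a one-dimensional calculation, and a projection-free method attains it. Our results concern the optimization objective, not recovery of an underlying matrix. The best multiplicative factor for random or complete observations remains open.

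## Appendix A. Proof of Theorem 1

### 1) Proof of Statement (i)

Let $\breve Q$ and $\tilde Q$ be the objectives with losses $\breve\ell_m$ and $\tilde\ell_m$. Feasible entries lie in $[-\alpha,\alpha]$, where

$$
\breve\ell_m-\nu\Lambda^2/2\le\tilde\ell_m\le\breve\ell_m\le\ell_m .
$$

Each $\tilde\ell_m$ is convex with a $1/\nu$-Lipschitz derivative. The curvature constant of $\tilde Q$ on the ball is therefore at most $D^2/\nu$. After $T$ Frank-Wolfe steps, the error is at most twice the curvature constant divided by $T+2$ [19, Thm. 1]. Hence

$$
\breve Q(X_{T+1})\le Q^\star+\frac{2D^2}{\nu(T+2)}+\frac{\nu\Lambda^2}2=Q^\star+\frac{2\Lambda D}{\sqrt{T+2}} .
$$

Finally, $Q\le\Gamma\breve Q$ by (1).

### 2) Proof of Statement (ii)

Take $c_0,c_1$ from Lemma 2. Choose $\delta>0$ and a rational $c\ge c_0+\delta$ with $\rho c<c_1-\delta$. Apply Lemma 1 and set $Q_0=cN|\mathcal E|/|\Omega|$.

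In the first case of Lemma 2, $Q^\star\le Q_0$. In the second, $\Psi\ge c_1-\delta$ on the enlarged ball. The factor $N|\mathcal E|/|\Omega|$ is bounded below by a positive constant, which gives $\gamma$.

Adding unobserved rows and columns does not change the optimum at any radius, so we may arrange $\alpha\le n$. ∎

## Appendix B. Proof of Lemma 1

Put $\bar t=(t_++t_-)/2$ and $\omega=(t_+-t_-)/2$. By uniform continuity, an arbitrarily small perturbation of the costs lets us assume

$$
\xi_j(z)=t_-+\omega\sum_{c=0}^k\lambda_{jc}z_c,\qquad z_0:=1,
$$

with dyadic rational $\lambda_{jc}$. We absorb this perturbation into $\delta$. Three constants will be chosen in order: a large $H$, a small $\theta$, and a large $N$.

### 1) Encoding affine functions by sign vectors

Choose powers of two $r_1\le r_2$ such that $r_1\ge k+2$, every $\|\lambda_j\|_1\le r_1$, and every $r_2\lambda_j/r_1$ is integral. Put $r=r_1r_2$.

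Let $f_c$ and $F_c$, indexed from zero, be the rows of the Sylvester-Hadamard matrices of orders $r_1$ and $r$. For $c<r_1$, the vector $F_c$ consists of $r_2$ copies of $f_c$.

For $u\in\mathbb Z^{k+1}$ with $\|u\|_1\le r_2$, form $a(u)\in\{\pm1\}^r$ by concatenating $|u_c|$ copies of $\operatorname{sign}(u_c)f_c$ for each $c$, and padding with copies of $f_{k+1}$. Then $\langle F_c,a(u)\rangle=r_1u_c$ for $c\le k$. Setting

$$
Z(z):=\frac1r\sum_{c=0}^kz_cF_cF_c^\top,\qquad a_\lambda:=a(r_2\lambda/r_1),\qquad b_0:=a(1,\dots,1),
$$

we obtain

$$
a_\lambda^\top Z(z)\,b_0=\sum_{c=0}^k\lambda_cz_c.\tag{5}
$$

A *probe* is a triple $(a,b,m)$ of two sign vectors and a datum. Each edge receives the probe $(a_{\lambda_j},b_0,m_j)$ for every term of its cost. It also receives $H$ copies of each of the following *structural* probes:

- $(\pm F_c,\pm F_d,m_-)$, for all four sign choices and all $(c,d)$ except those with $c=d\le k$;
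- $(a_{(2,0,\dots,0)},b_0,m_+)$.

Let $I$ bound the number of probes on an edge.

### 2) The instance

Put $h=2^r\Delta IN$. Let $A\in\{\pm1\}^{h\times r}$ list every sign vector $\Delta IN$ times, so that $A^\top A=h\,\mathrm{Id}$ and $A^\top\mathbf 1=0$.

Define an $h\times(r+1)h$ matrix $G$ as follows. For each column $A_i$ of $A$, it has $h/2$ columns equal to $\bar t\mathbf 1+\omega A_i$ and $h/2$ equal to $\bar t\mathbf 1-\omega A_i$. Its last $h$ columns equal $t_-\mathbf 1$. Every entry of $G$ is $t_+$ or $t_-$.

Put $\sigma=(r\bar t^2+t_-^2)^{1/2}>0$. A singular value decomposition is

$$
G=h\,U_0\Sigma V_0^\top,\qquad U_0=[\mathbf 1,A]/\sqrt h,\qquad\Sigma=\operatorname{diag}(\sigma,\omega,\dots,\omega).
$$

The first column of $V_0$ is the normalized vector of column means of $G$. Each other column equals $\pm h^{-1/2}$ on one group of $h$ positions and vanishes elsewhere. All entries of $U_0$ and $V_0$ thus have modulus at most $h^{-1/2}$.

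Give each node its own rows and columns. Its diagonal block has target $G_p=G$ if $p\in\mathcal R$, and $G_p=G^\top$ if $p\in\mathcal C$. Observe all entries of these blocks, with datum $m_\pm$ where the target is $t_\pm$.

For an edge $(p,q)\in\mathcal R\times\mathcal C$, the rows of $p$ and the columns of $q$ are labeled by the rows of $A$. In each of $N$ *rounds*, and for each probe $(a,b,m)$ of the edge, observe one entry of block $(p,q)$ with row label $a$, column label $b$ and datum $m$. There are enough copies of each label to put all probe entries in distinct rows and columns.

Let $\alpha$ be the number of nodes times a fixed rational in $[\|G\|_*,(1+\theta)\|G\|_*]$. Pad to a square matrix if needed. There are at most $2|\mathcal E|$ nodes, so the size bounds hold.

Let $U,V$ be block diagonal, with blocks $(U_0,V_0)$ at nodes of $\mathcal R$ and $(V_0,U_0)$ at nodes of $\mathcal C$. Both have orthonormal columns. For $P\succeq0$, the matrix $hUPV^\top$ has nuclear norm $h\operatorname{tr}P$. Its block at $p$ is $G_p$ if $P_{pp}=\Sigma$. Its probe entries on $e=(p,q)$ are

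$$
W_e(a,b):=(1,a)^\top P_{pq}\,(1,b).\tag{6}
$$

### 3) Proof of Statement (a)

Use the orthonormal basis of $\mathbb R^{r+1}$ consisting of $(1,0)$ and $\hat F_c:=(0,F_c/\sqrt r)$. We define $P$ as a Gram matrix with one vector for each node and basis element. Different basis elements use orthogonal subspaces.

- For $(1,0)$, use one vector on $\mathcal R$ and one on $\mathcal C$, with squared norms $\sigma$ and inner product $t_-$. This is possible because $|t_-|\le\sigma$.
- For $\hat F_0$, use a common vector of squared norm $\omega$.
- For $\hat F_c$ with $1\le c\le k$, use $\sqrt\omega\,w_{p,c}$.
- For $\hat F_c$ with $c>k$, use mutually orthogonal vectors of squared norm $\omega$.

Then $P_{pp}=\Sigma$ and $P_{pq}=\operatorname{diag}(t_-,\omega Z(z^e))$ on each edge. The matrix $X=hUPV^\top$ is feasible. By (5) and (6), its diagonal blocks and structural probes have zero loss, and the entries for term $j$ equal $\xi_j(z^e)$. Hence $\Psi(X)=\operatorname{val}(w)$.

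### 4) Proof of Statement (b)

Let $B$ be two plus the maximum of all costs in the family. We may assume $\Psi(X)\le B$. Constants in $O(\cdot)$ below may depend on $H$, but not on $\theta$, $N$ or the graph.

**Step 1: The diagonal blocks nearly exhaust the budget.** Call an entry of a diagonal block *bad* if it differs from its target by at least $\theta$. There are at most $BN|\mathcal E|/\chi(\theta)$ bad entries. Delete every node with more than $\theta^2h^2$ bad entries. Since $h\ge N$, at most $\theta|\mathcal E|$ nodes are deleted once $N$ is large.

Restrict $X,U,V$ to the remaining nodes, which does not increase $\|X\|_*$. Put $\tilde P=U^\top XV/h$. Each entry of $\tilde P_{pp}-\Sigma$ is a combination of the entries of $X_{pp}-G_p$ with coefficients of modulus at most $h^{-2}$. Applying Cauchy-Schwarz to the bad entries bounds its modulus by

$$
(r+1)\theta+\theta\,\|X_{pp}-G_p\|_F/h .
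$$

By pinching, $\sum_p\|X_{pp}\|_F\le\|X\|_*=O(h|\mathcal E|)$. Together with the choice of $\alpha$, this gives

$$
\sum_p\|\tilde P_{pp}-\Sigma\|_*=O(\theta|\mathcal E|),\qquad\|X\|_*/h-\operatorname{tr}\tilde P=O(\theta|\mathcal E|).\tag{7}
$$

**Step 2: $X$ is near a face.** Write $X/h=LR^\top$ with $\|L\|_F^2=\|R\|_F^2=\|X\|_*/h$. Put $C=U^\top L$ and $P=CC^\top$. Expanding the squares gives

$$
\|L-UC\|_F^2+\|R-VC\|_F^2=2\big(\|X\|_*/h-\operatorname{tr}\tilde P\big)=O(\theta|\mathcal E|).
$$

Therefore

$$
\|X/h-UPV^\top\|_*\le\|L-UC\|_F\|R\|_F+\|C\|_F\|R-VC\|_F=O(\sqrt\theta\,|\mathcal E|).
$$

The same bound holds for $\|\tilde P-P\|_*$. Apply pinching to the diagonal blocks of $\tilde P-P$, and to the individual probe entries of $X-hUPV^\top$. Using (7) and $h=O(N)$, we get

$$
\sum_p\|P_{pp}-\Sigma\|_*+\frac1N\sum_{\text{probe entries}}|X_{ij}-W_e(a,b)|=O(\sqrt\theta\,|\mathcal E|).\tag{8}
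$$

**Step 3: Decoding.** Let $C_p$ be the rows of $C$ belonging to $p$. Define $w_{p,c}$ by normalizing $C_p^\top\hat F_c$. Use an arbitrary unit vector if this is zero or $p$ was deleted.

Call an edge *good* if both endpoints remain, each endpoint contributes at most $\theta^{1/4}$ to the first term of (8), and the edge contributes at most $\theta^{1/4}$ to the second. Degrees are bounded, so all but an $O(\theta^{1/4})$ fraction of edges are good. On a good edge, put $z'_c=\hat F_c^\top P_{pq}\hat F_c/\omega$ for $0\le c\le k$. Then

$$
z'_c=z^e_c+O(\theta^{1/4})\qquad(1\le c\le k).\tag{9}
$$

Let $\Psi_e$ be the probe loss of $e$ averaged over rounds. We claim that $\Phi_e(z^e)\le\Psi_e+\delta/2$ on good edges. This is immediate if $\Psi_e>B$, so suppose otherwise.

By Markov's inequality, in all but a $\theta^{1/8}$ fraction of rounds every probe entry is within $\theta^{1/8}$ of $W_e(a,b)$. Fix such a round with loss at most $\Psi_e/(1-\theta^{1/8})\le2B$.

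Given $\eta>0$, take $H>2B/\chi(\eta)$ and $\theta^{1/8}\le\eta$. Among the $H$ copies of any structural probe in this round, one lies within $\eta$ of its target $t_\pm$. Hence $W_e$ is within $2\eta$ of the target on every structural probe.

Write $W_e(a,b)=y_0+y_1^\top a+y_2^\top b+a^\top Yb$. Signed averages over the four sign choices show that

$$
|y_0-t_-|,\quad|y_1^\top F_c|,\quad|y_2^\top F_d|,\quad|F_c^\top YF_d|\ \le\ 2\eta,
$$

where the last bound excludes $c=d\le k$. The coefficients of a sign vector in the basis $(F_c)$ have $\ell_1$ norm at most $\sqrt r$. Thus, for all sign vectors $a,b$,

$$
|W_e(a,b)-t_--\omega\,a^\top Z(z')b|\le8r\eta .
$$

The last structural probe now gives $2\omega|z'_0-1|\le10r\eta$. By (5) and (9),

$$
|W_e(a_{\lambda_j},b_0)-\xi_j(z^e)|\le C_1\eta+O(\theta^{1/4}),\tag{10}
$$

where $C_1$ is independent of $H$. Choose $\eta$ small, then $H$, then $\theta$. Uniform continuity of the losses on bounded sets, applied in the fixed round, proves the claim.

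The other edges add $O(\theta^{1/4})$ to $\operatorname{val}(w)$. Since the average of $\Psi_e$ is at most $\Psi(X)$, statement (b) follows.

### 5) Proof of Statement (c)

Let $\mu_j(X)$ be the mean of the $N$ entries for term $j$. The assertion for (a) is immediate. In (b), a single edge is good when $\theta$ is small, and it has $\Psi_e\le B$. Then $\mu_j(X)$ is within $\theta^{1/4}$ of $W_e(a_{\lambda_j},b_0)$, and (10) applies. ∎

## Appendix C. Proof of Lemma 2

We use the following standard consequence of the PCP theorem and parallel repetition [20], [21].

**Label Cover.** *For every $\varepsilon>0$ there are integers $s,\Delta_0$ for which the following problem is NP-hard. The input is a bipartite graph of maximum degree $\Delta_0$, with a map $\pi_e:[s]\to[s]$ on each edge $e=(v,u)$, where $v$ is on the first side. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $u$. One must distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\varepsilon$ fraction of edges.*

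The value $\breve\ell_m(x)$ is the infimum of $\mathbb E\,\ell_m(\xi)$ over finitely supported $\xi$ with mean $x$. Since $\rho<\Gamma$ and the losses are continuous, there are $m$, $x_0$ and a finite multiset $\Xi\subset\mathbb R$ of mean zero such that

$$
\ell_m(x_0)>\rho\bar\ell,\qquad\bar\ell:=\frac1{|\Xi|}\sum_{\zeta\in\Xi}\ell_m(x_0+\zeta).
$$

Let $\sigma_\Xi^2$ be the variance of $\Xi$. Choose $\beta>0$ and then $\varepsilon>0$ small enough that

$$
\hat\ell:=\Big(1-\varepsilon-\frac{6\varepsilon\sigma_\Xi^2}{\beta^2}\Big)\min_{|x-x_0|\le\beta}\ell_m(x)>\rho\bar\ell .
$$

**Construction.** Take a Label Cover instance for this $\varepsilon$, without isolated vertices. Put $k=2s$ and $J=|\Xi|^s$. Coordinates $1,\dots,s$ represent labels on the first side, and $s+1,\dots,2s$ represent labels on the second.

For every vertex or edge $o$ of the instance, create nodes $o^R\in\mathcal R$ and $o^C\in\mathcal C$. To *penalize* an affine function $L(z)$ means to add $H'\ell_{m_-}(t_-+L(z))$ to a cost, where $H'$ is a large integer constant.

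Each Label Cover edge $e=(v,u)$ produces five edges.

- For each endpoint $o\in\{v,u\}$ there are two *links*, $(e^R,o^C)$ and $(o^R,e^C)$. They penalize $1-z_c$ for every coordinate $c$ on the side of $o$.
- The *main edge* is $(e^R,e^C)$. With $y_a=(1+z_a)/2$ and $y'_b=(1+z_{s+b})/2$, it has cost

$$
\sum_{\zeta\in\Xi^s}\ell_m\Big(x_0+\sum_a\zeta_ay_a\Big).\tag{11}
$$

The main edge also penalizes $\sum_ay_a-1$ and, for each $b$, the difference $y'_b-\sum_{a:\pi_e(a)=b}y_a$. The degrees are bounded, and the costs come from a fixed finite family of the form (4).

**Completeness.** Take a satisfying labeling and use one-dimensional vectors. For a coordinate on the side of an endpoint $o$ of $e$, assign $1$ to $e^R$ and $o^C$. Assign $1$ to $e^C$ and $o^R$ if the coordinate is the label of $o$, and $-1$ otherwise. Unused coordinates are arbitrary.

All penalties vanish and (11) equals $J\bar\ell$. The value is $c_0:=J\bar\ell/5$.

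**Soundness.** Suppose no labeling satisfies more than an $\varepsilon$ fraction of edges. We show that every assignment has value at least $c_1:=J\hat\ell/5$. We may assume its value is at most $J\ell_m(x_0)/5$.

For each vertex $o$, put $y^o_a=(1+\langle w_{o^R,c},w_{o^C,c}\rangle)/2\in[0,1]$, where $c$ is the coordinate of label $a$ on that side.

Call $e$ *consistent* if all functions penalized on its five edges have modulus below $\varepsilon'$. If $H'\ge J\ell_m(x_0)/(\varepsilon\chi(\varepsilon'))$, at most an $\varepsilon$ fraction of edges are inconsistent.

On a consistent edge, linked unit vectors are within $\sqrt{2\varepsilon'}$ of each other. Its vectors $y,y'$ are therefore within $\sqrt{2\varepsilon'}$ of $y^v,y^u$ in every coordinate. Let $a_v$ maximize $y^v_a$. For $\varepsilon'$ small in terms of $\varepsilon$ and $s$, non-negativity of $y$ and the main-edge penalties give

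$$
\sum_ay_a\le2,\qquad\sum_by^u_b\le2,\qquad y^u_{\pi_e(a_v)}\ge\|y\|_\infty-\varepsilon .
$$

Label each $v$ by $a_v$. Label each $u$ at random with probabilities proportional to $y^u$, or arbitrarily if $y^u=0$. A consistent edge is satisfied with probability at least $(\|y\|_\infty-\varepsilon)/2$. For a uniformly random edge $e$, it follows that

$$
\mathbb E\big[\mathbf 1_{\{e\text{ consistent}\}}\|y\|^2\big]\le2\,\mathbb E\big[\mathbf 1_{\{e\text{ consistent}\}}\|y\|_\infty\big]\le6\varepsilon .
$$

For uniform $\zeta\in\Xi^s$, the sum $\sum_a\zeta_ay_a$ has mean zero and variance $\sigma_\Xi^2\|y\|^2$. By Chebyshev's inequality, it has modulus at most $\beta$ for at least a $1-\varepsilon-6\varepsilon\sigma_\Xi^2/\beta^2$ fraction of pairs $(e,\zeta)$. The average of (11) is thus at least $J\hat\ell$. ∎

## Appendix D. Proof of Theorem 2

Since $\ell_{-m}(x)=\ell_m(-x)$, we may analyze $m\ge0$. We drop the subscripts on $u,v,e,g,d$. Put $x_m=-(m+\tau)/(\kappa-1)$. Substitution in (3) gives

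$$
\ell_m\big(x_m(1+\kappa s)\big)=x_m^2\varphi(s)^2,\qquad
\varphi(s)=\begin{cases}1+s,&s\ge0,\\1+\kappa s,&-\frac{1-u}\kappa\le s\le0,\\s+d,&-d\le s\le-\frac{1-u}\kappa.\end{cases}
$$

This describes one side of the zero of $\ell_m$. The other side is a parabola if $m\ge\tau$. If $m<\tau$, it is a rescaled reflection of the same profile, with $u=0$. It suffices to study $\varphi^2$.

### 1) Proof of Statement (i)

The number $g$ is the larger root of $q(y)=y^2-2ey+v^2$. Using $2/(\kappa+1)\le v<1$, we find

$$
q(1)=(1-v)\Big(\frac2\kappa-1-v\Big)<0,\qquad q(\kappa v)=v(\kappa-1)\big((\kappa+1)v-2\big)\ge0,
$$

$$
q\Big(\frac{2\kappa}{\kappa+1}\Big)=\Big(v-\frac2{\kappa+1}\Big)^2\ge0 .
$$

Hence $1<g\le2\kappa/(\kappa+1)\le\kappa v$. Both weak inequalities are equalities when $v=2/(\kappa+1)$.

The line $L(s)=2g(1+s)-g^2$ is tangent to $\varphi^2$ at $s=g-1>0$. It also meets $\varphi^2$ at $s=e-1<0$, where both equal $v^2$. Its slope $2g$ lies between the one-sided derivatives of $\varphi^2$ there. Indeed, these derivatives are $2v$ and $2\kappa v$ if $v=u$, and both equal $2g$ if $v>u$.

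Replace $\varphi^2$ by $L$ on $[e-1,g-1]$, and do likewise at the other concave kink if there is one. The result is a convex minorant of the loss. It differs from the loss only by chords, so it is the convex envelope.

On each of $[e-1,0]$ and $[0,g-1]$, the ratio $\varphi^2/L$ is a convex function divided by a positive affine function. Its maximum is therefore at an endpoint. The ratio equals one at the outer endpoints, so

$$
\sup\frac{\ell_m}{\breve\ell_m}=\frac1{L(0)}=\frac1{g(2-g)} .
$$

The bounds on $g$ place this number in $(1,K(\kappa)]$, with equality at the upper end if $u=0$. The last assertion follows from $L(0)\ge v^2\ge u^2$.

### 2) Proof of Statement (ii)

Choose a rational $w>1$ slightly below $\kappa/d$, and consider

$$
\Phi(z)=\varphi(z/d)^2+w\,\varphi(-z)^2,\qquad z\in[-1,1],
$$

where $\varphi^2$ is extended to $\mathbb R$ by its relation to $\ell_m$. Up to a positive factor, which we suppress, this is a cost of the form (4) with $k=1$.

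For small $z\le0$ it equals $(1+\kappa z/d)^2+w(1-z)^2$. It thus has a strict local minimizer

$$
z^*=\frac{w-\kappa/d}{(\kappa/d)^2+w}<0,
$$

and $\Phi(z^*)\to1+\kappa/d$ as $w\uparrow\kappa/d$.

For $0\le z\le d$, convexity of $\varphi$ on $[-d,0]$ gives $\varphi(-z)\le1-z/d$. Therefore

$$
\min\Phi\le\min_{0\le y\le1}\big[(1+y)^2+w(1-y)^2\big]=\frac{4w}{1+w}.
$$

We may consequently fix $w$ with $\Phi(z^*)>\rho\min\Phi$. Fix also a closed interval $\mathcal I$, with $z^*$ in its interior, on which $z^*$ is the unique minimizer.

Apply Lemma 1 to a single edge with this cost, and let $\delta\to0$. By part (c), some affine functional $\hat z(X)$ recovers $z^e$ to within $O(\delta)$. Let $X$ minimize $\Psi$ over feasible matrices with $\hat z(X)\in\mathcal I$. Parts (a)–(c) give

$$
\Phi(\hat z(X))-o(1)\le\Psi(X)\le\Phi(z^*)+o(1).
$$

For small $\delta$, the point $\hat z(X)$ is interior to $\mathcal I$. Hence $X$ is a local minimizer on the whole ball, and $\Psi(X)\ge\Phi(z^*)-o(1)$. By part (a), the global minimum of $\Psi$ is at most $\min\Phi+\delta$. ∎

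## Appendix E. Proof of Theorem 3

Let $\|A\|_\square=\max_{S,T}|\sum_{S\times T}A_{ij}|$ be the cut norm. We use two published facts.

- The norm $\max\sum_{ij}A_{ij}\langle u_i,v_j\rangle$, maximized over unit vectors, is the value of a semidefinite program and lies between $\|A\|_\square$ and $8\|A\|_\square$ [16].
- For fixed $\theta'>0$ and any $B\in[0,1]^{n\times n}$, a randomized polynomial-time algorithm approximates $B$ within $\theta'n^2$ in cut norm by a linear combination of $O(\theta'^{-2})$ indicators of rectangles. Its failure probability can be any fixed positive constant [15].

**Sampling.** Let $\bar A_m$ indicate the positions with datum $m$. Let $A_m$ be its restriction to $\Omega$, multiplied by $n^2/|\Omega|$. Fix $\theta'>0$, to be chosen last. For $C_0$ large, Bernstein's inequality and a union bound over the $4^n$ rectangles give, with probability at least $0.99$,

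$$
\|A_m-\bar A_m\|_\square\le\theta'n^2\qquad\text{for all }m.\tag{12}
$$

**Discretization.** Factor an optimal matrix as $X_{ij}=\langle u_i,v_j\rangle$, with

$$
\sum_i\|u_i\|^2\le\alpha,\qquad\sum_j\|v_j\|^2\le\alpha.\tag{13}
$$

Conversely, (13) implies feasibility. Replace every vector of squared norm above $R/\theta$ by zero. This affects at most $\theta n$ rows and $\theta n$ columns. By (12), it increases $Q$ by at most $2(\theta+|\mathcal M|\theta')\max_m\ell_m(0)$, which is below $\epsilon/4$ for small $\theta$ and $\theta'\le\theta$.

Next apply a normalized Gaussian projection to dimension $k$, multiply by $1-\eta$, and replace any vector whose norm increased by zero. All inner products stay in $[-R/\theta,R/\theta]$. Each changes by at most $3\eta R/\theta$ with probability tending to one uniformly as $k\to\infty$. Finally, round coordinates toward zero on a fine rational grid.

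These operations preserve (13). By uniform continuity, suitable constants make the expected further increase in $Q$ at most $\epsilon/4$. Hence some solution of (13) with value at most $Q^\star+\epsilon/2$ uses only vectors from a finite set $\mathcal U$. This set depends on $R$, $\epsilon$ and the losses, but not on $n$ or $\theta'$.

**Optimization.** For vectors in $\mathcal U$, the objective is

$$
\frac1{n^2}\sum_m\sum_{u,v\in\mathcal U}\ell_m(\langle u,v\rangle)\sum_{i:u_i=u}\ \sum_{j:v_j=v}(A_m)_{ij}.
$$

It changes by $O(\theta')$ if each $A_m$ changes by $O(\theta'n^2)$ in cut norm.

Approximately minimize the semidefinite norm of $A_m-B_m$ over $B_m\in[0,1]^{n\times n}$. This is a convex program, and (12) ensures $\|A_m-B_m\|_\square=O(\theta'n^2)$. Then apply the second fact to each $B_m$.

The resulting rectangles partition the rows and columns into a bounded number of classes. Both the approximate objective and (13) depend only on how many members of each class receive each vector of $\mathcal U$. Enumerate these polynomially many counts and return the best feasible choice. For $\theta'$ small, its true value is at most $Q^\star+\epsilon$. ∎
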